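# The testing horizon of a Markov chain with random time observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite Markov chain with transition matrix $P$ is recorded after unobserved iid time gaps with law $\mu$. We ask up to which length the gaps can be tested from $n$ observed transitions. For reversible or lazy chains, the answer is an explicit threshold $h_n(P)$, which is sharp under a conditioning assumption. Below it, a goodness-of-fit test determines $\mu$ with exponential accuracy. Beyond it, a fixed fraction of the mass of $\mu$ can be moved without any test noticing. For the reflected random walk on $N$ states, $h_n\sim\frac1\pi\log n$ when $\log N\ll\log n\ll N$, and no reversible or lazy chain on $N$ states does asymptotically better. With unlimited data, the threshold of this walk stops at $(\sqrt2-1)N$.

## 1. Introduction

Records of a Markovian system are often incomplete, because an unknown number of jumps takes place between two readings. Queues inspected from time to time and patients seen at irregular visits are common examples. Barsotti, De Castro, Espinasse and Rochet [2] model this situation by a chain read after hidden iid gaps with law $\mu$, and they estimate its transition matrix $P$. Barsotti, Philippe and Rochet [3] then build a goodness-of-fit test for $\mu$ itself. It performs well for a reflected random walk with Poisson gaps of mean about one. They also point out that two laws $\mu$ may generate the same observations.

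This raises two questions. Up to which length are the gaps really tested? How does this length depend on the chain and on the sample size $n$? A count of parameters suggests that a chain with $N$ states resolves gaps up to about $N$. We show that this count is misleading, even when $P$ is known and $n$ is infinite.

We attach to $P$ and $n$ an explicit number $h=h_n(P)$, the *horizon*, and prove two matching results for chains that are reversible or lazy. First, the probabilities $\mu(k)$ with $k\le(1-\varepsilon)h$ can be tested with an error exponentially small in $h$. Second, every slowly varying law is close to a law whose part beyond $(1+\varepsilon)h$ can be altered by a fraction $1/\pi$ without detection. The constants depend on $\varepsilon$ only. The two results match when $h$ is large and the conditioning of the problem is subexponential in $h$.

The works [2, 9] treat $\mu$ as a nuisance parameter, and the limit theorem of [3] is for fixed $P$ and $\mu$. Minimax rates for the density of an independent random time are known for Poisson processes [7], Brownian motion and Lévy processes [4], and self-similar processes [12]. In those problems the process is fixed, the law of the time is identifiable, and the rates depend on its regularity. To our knowledge, no threshold on the length of the gaps has been established before.

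Two ideas come from elsewhere. Turning an inverse problem on the integers into an extremal problem for analytic functions is the method of population recovery [8, 10, 11]. The localization of the Taylor coefficients of high powers of a fixed Blaschke product is studied in [5, 13], and it is the prototype of our case $n=\infty$. Our main tool is a determinant formula that replaces the Blaschke product when $n$ is finite and gives estimates uniform in $P$.

Section 2 defines the horizon. Sections 3 and 4 deal with the gaps below and beyond it. Section 5 treats the random walk of [3], and Section 6 concludes. All proofs are gathered in the Appendix.

## 2. The problem

Let $X$ be a stationary irreducible Markov chain on $\{1,\dots,N\}$, $N\ge3$, with transition matrix $P$. We write $\rho$ for its invariant law and $\rho_*=\min_x\rho_x$, keeping the letter $\pi$ for the usual constant. The gaps $\tau_k$ are iid with law $\mu$ on $\{0,1,\dots\}$ and independent of $X$. We observe $Y_k=X_{\tau_1+\dots+\tau_k}$ for $0\le k\le n$. This is a stationary chain with transition matrix
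$$Q=G_\mu(P)=\sum_{k\ge0}\mu(k)P^k .$$
Its law is denoted by $\mathbb P^n_\mu$, and $d_{TV}$ is the total variation distance. Unless stated otherwise, we work under the following assumption.

**A1.** The chain $X$ is reversible, or it is lazy, meaning that $P_{xx}\ge1/2$ for all $x$.

Oscillating perturbations of $\mu$ are hard to see. For instance, let $\mu$ be the Poisson law $\mathcal P(\lambda)$ and let $\nu(k)=\mu(k)(1+\sin(\lambda-\pi k/2))$. For large $\lambda$ these two laws are far apart. Yet $G_\nu(P)-G_\mu(P)=e^{-\lambda}\sin(\lambda(I-P))$, which is exponentially small if $P$ is reversible. The horizon will be the first location at which some frequency becomes invisible.

The Hilbert–Schmidt product of operators on $L^2(\rho)$ is
$$\langle M,M'\rangle_\rho=\sum_{x,y}\frac{\rho_x}{\rho_y}M_{xy}\overline{M'_{xy}} .$$
Let $J$ be the orthogonal projector of $L^2(\rho)$ onto $\ker(I-P^2)^\perp$. It commutes with $P$ and removes the eigenvalues $\pm1$, so that $JP$ has spectral radius less than one. The matrix
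$$\Omega_{jk}=\langle JP^k,JP^j\rangle_\rho,\qquad j,k\ge0,$$
defines a positive operator of finite rank on $\ell^2$. We define the **horizon** by
$$h_n(P)=\min_\theta H_n(\theta),\qquad H_n(\theta)=\sum_{j,k\ge0}\big[n\Omega(I+n\Omega)^{-1}\big]_{jk}\cos((j-k)\theta).$$

**Proposition 2.1.** *The horizon is non-decreasing in $n$ and converges to*
$$h_\infty(P)=\min_\theta\sum_\lambda\frac{1-|\lambda|^2}{|e^{i\theta}-\lambda|^2},\tag{1}$$
*where $\lambda$ runs, with multiplicity, over the roots of modulus less than one of the minimal polynomial of $P$.*

*If $P$ is reversible, let $\lambda_i$ be its distinct eigenvalues in $(-1,1)$, let $N_i$ be their multiplicities, and set $W_{ij}=\sqrt{N_iN_j}/(1-\lambda_i\lambda_j)$. Then*
$$H_n(\theta)=\sum_i\omega_i\,\frac{1-\lambda_i^2}{1-2\lambda_i\cos\theta+\lambda_i^2},\qquad \omega_i=\big[nW(I+nW)^{-1}\big]_{ii}.\tag{2}$$

The weights $\omega_i\in[0,1]$ are the ridge leverage scores of $W$, in the terminology of [1].

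In what follows, $\varepsilon\in(0,1)$ is fixed and $h=h_n(P)$. The letters $c$ and $C$ denote positive constants that depend **only on $\varepsilon$**.

## 3. Tests below the horizon

We begin with a deterministic stability inequality.

**Theorem 3.1.** *For all laws $\mu,\nu$ and all $n\ge1$,*
$$\sum_{k\le(1-\varepsilon)h}|\mu(k)-\nu(k)|\le Ce^{-ch}\Big(1+\sqrt n\,\|G_\mu(P)-G_\nu(P)\|_\rho\Big).$$

Letting $n\to\infty$ shows that two laws with the same image $Q$ almost coincide below $(1-\varepsilon)h_\infty$.

Assumption **A1** cannot simply be dropped. Let $U$ be the matrix of a cyclic permutation of the $N$ states, let $\Pi$ have all entries $1/N$, and take $P=aU+(1-a)\Pi$ with $a^N=1/2$. Every point of the unit circle is within $O(1/N)$ of an eigenvalue of modulus $a$, so (1) is at least of order $N$. However, $P^{N+1}=(P+\Pi)/2$, and $\Pi=G_\sigma(P)$ when $\sigma(k)$ is proportional to $a^{-k}$ on $N$ consecutive integers. Thus $\delta_{N+1}$ and $(\delta_1+\sigma)/2$ have the same image, although they differ by at least $1/2$ at $k=1$.

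We now turn to the test. Let $\hat\rho$ be the empirical law of $Y_0,\dots,Y_{n-1}$, and let $\hat Q$ be the empirical transition matrix, with arbitrary rows at unvisited states. Let $\hat P$ be a stochastic matrix estimating $P$, with $\hat P=P$ if $P$ is known. For the hypothesis $\mathcal H_0:\mu=\mu_0$, we use a row-weighted version of the statistic of [3],
$$S(\mu_0)=n\,\big\|\operatorname{diag}(\hat\rho)\big(\hat Q-G_{\mu_0}(\hat P)\big)\big\|_E^2,$$
where $\|\cdot\|_E$ is the Euclidean norm of the entries. As in [6], the relaxation time $t_{\rm rel}(\mu)$ is the norm of $(I-Q)^{-1}$ on the centered functions of $L^2(\rho)$. A single number $\kappa$ measures the conditioning of the problem.

**A2.** A number $\kappa$ is known such that
$$1/\rho_*\le\kappa,\qquad t_{\rm rel}(\mu)\le\kappa,\qquad \mathbb E\sup_k\|\hat P^k-P^k\|_E\le\kappa/\sqrt n .$$

**Corollary 3.2.** *Assume **A2** and let $\alpha\in(0,1)$. Reject $\mu_0$ when $S(\mu_0)>(2\kappa/\alpha)^2$. The true law $\mu$ is rejected with probability at most $\alpha$. With probability at least $1-2\alpha$, every law $\mu_0$ that is not rejected satisfies*
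$$\sum_{k\le(1-\varepsilon)h}|\mu(k)-\mu_0(k)|\le C\kappa^2\alpha^{-1}e^{-ch}.$$

Since $d_{TV}(\mu,\mu_0)=\sum_k(\mu_0(k)-\mu(k))_+$, the test has power at least $1-2\alpha$ as soon as
$$d_{TV}(\mu,\mu_0)>\mu_0\{k>(1-\varepsilon)h\}+C\kappa^2\alpha^{-1}e^{-ch}.\tag{3}$$
The last term is negligible when $\log\kappa=o(h)$.

## 4. Tests beyond the horizon

The tail term in (3) cannot be avoided by any test, even if $P$ is known. For a law $\mu_0$, set
$$\eta=h^{-1/2}+\sum_{k\ge h}|\mu_0(k+1)-\mu_0(k)|.$$
If $\mu_0$ is unimodal, the sum is at most $2\max_{k\ge h}\mu_0(k)$. Hence $\eta=O(h^{-1/2})$ uniformly over all Poisson and geometric laws.

**Theorem 4.1.** *Let $n\le\infty$ and suppose that $h\ge C$. For every law $\mu_0$, there exist laws $\mu,\nu$ with relaxation times at most $C\sqrt h$ such that*
$$d_{TV}(\mu,\mu_0)\le C\eta,\qquad d_{TV}(\mu,\nu)\ge\frac1\pi\,\mu_0\{k\ge(1+\varepsilon)h\}-C\eta,$$
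*and*
$$d_{TV}(\mathbb P^n_\mu,\mathbb P^n_\nu)\le Ce^{-ch}\ \text{ if } n<\infty,\qquad G_\mu(P)=G_\nu(P)\ \text{ if } n=\infty.$$

Together with (3), this describes the best resolution of a goodness-of-fit test near a slowly varying law. Up to a factor $\pi$ and the error terms, it is the mass that this law puts beyond the horizon. Passing from $\mu_0$ to a neighbor $\mu$ is necessary in general, as Section 5 shows.

For Poisson gaps we obtain an all-or-nothing transition.

**Corollary 4.2.** *Consider a sequence of problems in which $P$ is known, $h\to\infty$, $\max(h,1/\rho_*)\le\kappa$ and $\log\kappa=o(h)$. Fix $0<a<b<1/\pi$. Among the laws with $t_{\rm rel}(\mu)\le\kappa$, we test*
$$d_{TV}(\mu,\mathcal P(\lambda))\le a\qquad\text{against}\qquad d_{TV}(\mu,\mathcal P(\lambda))\ge b.$$
*If $\limsup\lambda/h<1$, there are tests whose two maximal error probabilities tend to $0$. If $\liminf\lambda/h>1$, their sum is at least $1-o(1)$ for every test.*

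The horizon grows at most logarithmically with the sample size.

**Proposition 4.3.** *If $P$ is reversible, then $h_n(P)\le\frac{1+\varepsilon}{\pi}\log(nN)+C$. If $P$ is lazy, then $h_n(P)\le\frac{1+\varepsilon}{4}\log(nN)+C$.*

## 5. Study of the reflected random walk

Let $P_0$ be the chain used in the simulations of [3]. It moves from $x$ to $x\pm1$ with probability $1/2$ for $1<x<N$, and from each endpoint to its neighbor with probability one.

**Proposition 5.1.** *As $N\to\infty$,*
$$h_n(P_0)\sim\begin{cases}\dfrac1\pi\log n&\text{if }\log N=o(\log n)\text{ and }\log n=o(N),\\[2mm](\sqrt2-1)N&\text{if }4^N\le n\le\infty.\end{cases}$$

In the first regime the walk attains the bound of Proposition 4.3, so it is asymptotically optimal among all reversible or lazy chains on $N$ states.

Consider the problem of Corollary 4.2 for this walk, with $\kappa$ polynomial in $N$. When $\log N\ll\lambda\ll N$, it requires $e^{(\pi+o(1))\lambda}$ observations. When $\lambda\le(\sqrt2-1-\varepsilon)N$, a sample of size $4^N$ suffices. When $\lambda\ge(\sqrt2-1+\varepsilon)N$, no sample size suffices.

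The parameter count is misleading because exact identifiability is unstable. Let $\mu_0$ be uniform on $\{0,\dots,N-3\}$. Then $Q_{1,N-1}=Q_{1,N}=0$, which forces any law with the same image to be supported on this set. Since $I,P_0,\dots,P_0^{N-1}$ are linearly independent, $\mu_0$ is determined by $Q$. Yet by Theorem 4.1, some law within $O(N^{-1/2})$ of $\mu_0$ has the same image as another law at distance greater than $0.18$ from it, for large $N$.

In Test 3 of [3], only the support of $P$ is known. The next result shows that this does not move the threshold.

**Proposition 5.2.** *Suppose that $P$ has the same support as $P_0$, and let $1-\gamma$ be the spectral radius of $JP$. There is an estimator $\hat P$, using only the data and this support, such that*
$$\mathbb E\sup_k\|\hat P^k-P^k\|_E\le16N\rho_*^{-3/2}\gamma^{-1}\sqrt{t_{\rm rel}(\mu)/n}.$$

For $P_0$ we have $\rho_*=1/(2N-2)$ and $\gamma=1-\cos(\pi/(N-1))$. More generally, **A2** holds with $\kappa$ polynomial in $N$ whenever $1/\rho_*$, $1/\gamma$ and $t_{\rm rel}(\mu)$ have polynomial bounds. Then $\log\kappa=o(h)$ in both regimes of Proposition 5.1.

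## 6. Conclusion

A goodness-of-fit test on hidden time gaps tests their law up to the horizon $h_n(P)$. The law of longer gaps cannot be tested stably in total variation. For reversible or lazy chains the horizon is at most logarithmic in $nN$, and it saturates at a value given by the spectrum.

Two cases are not settled here. The bounds do not match when $\log\kappa$ is comparable to $h$, for instance when $n$ is polynomial in $N$. Also, our lower bound allows a vanishing perturbation of the null hypothesis, so the threshold for an exactly Poisson null may be larger than $h_n(P)$.

## 7. Appendix

### Preliminary lemmas

Let $\mathcal A$ be the complex span of the matrices $JP^k$, with the product $\langle\cdot,\cdot\rangle_\rho$. On $\mathcal A$, we write $\|\cdot\|$ for vector and operator norms, and $\|\cdot\|_{HS}$ for the Hilbert–Schmidt norm of operators. Let $T$ be left multiplication by $P$, and let $v=J$, so that $\|v\|^2\le N$. The operator $T$ is a contraction with spectral radius less than one. It is self-adjoint if $P$ is reversible, and $2T-I$ is a contraction if $P$ is lazy.

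We identify $f\in\ell^2$ with the series $\sum_kf_kz^k$, and define $V:\ell^2\to\mathcal A$ by $Vf=f(T)v$. This map is onto and $\Omega=V^*V$. With the convention $1/\infty=0$, put
$$W=VV^*,\qquad A=W(W+1/n)^{-1},\qquad D=(I-T^*T)^{1/2},$$
$$R_w=(I-\bar wT)^{-1},\qquad F_w=DR_wA^{1/2}.$$
Since $n\Omega(I+n\Omega)^{-1}=V^*(W+1/n)^{-1}V$ is real and symmetric, for $\zeta=e^{i\theta}$ on the unit circle $\mathbb T$ we have
$$H_n(\theta)=\big\langle(W+1/n)^{-1}R_\zeta v,R_\zeta v\big\rangle.\tag{4}$$
We also write $H(\zeta)$ for this number. Finally, let
$$s(z,w)=1-(1-z\bar w)\big\langle(W+1/n)^{-1}R_wv,R_zv\big\rangle.\tag{5}$$
This function is rational in $z$ and $\bar w$, with no pole for $|z|,|w|\le1$.

For finite $n$, equip $\ell^2$ with the norm $\|f\|_{(n)}^2=\|f\|_2^2+n\|Vf\|^2$. Its reproducing kernel at $w$ is $(I+n\Omega)^{-1}$ applied to $1/(1-z\bar w)$. By (5), this kernel equals $s(z,w)/(1-z\bar w)$. Consequently
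$$|f(z)|^2\le\|f\|_{(n)}^2\,\frac{s(z,z)}{1-|z|^2},\qquad|z|<1.\tag{6}$$

The algebra in the next lemma is of the kind used for characteristic functions of contractions [14].

**Lemma 7.1.** *Let $n\le\infty$ and $\zeta\in\mathbb T$.*

*(a) Whenever $R_z$ and $R_w$ exist, $s(z,w)=\det\big(I-(1-z\bar w)F_z^*F_w\big)$. Moreover $H(\zeta)=\|F_\zeta\|_{HS}^2$.*

*(b) On the closed unit disc, $s$ is a positive semi-definite kernel and $s(z,z)\le\exp\big(-(1-|z|^2)\|F_z\|_{HS}^2\big)$. In particular $|s(z,w)|\le1$ there.*

*(c) $\|Vs(\cdot,\zeta)\|^2\le4H(\zeta)/n$.*

*Proof.* (a) Set $B_1=R_w(T-z)$ and $B_2=(T^*-\bar w)R_z^*$. Using $vv^*=W-TWT^*$ and expanding, we find
$$W-(1-z\bar w)R_wvv^*R_z^*=B_1WB_2,\qquad B_2B_1=I-(1-z\bar w)R_z^*D^2R_w.\tag{7}$$
The formula for the determinant of a rank one perturbation gives
$$s(z,w)=\frac{\det(1/n+B_1WB_2)}{\det(1/n+W)}=\frac{\det(1/n+WB_2B_1)}{\det(1/n+W)}=\det\big(I-(1-z\bar w)AR_z^*D^2R_w\big).$$
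This is the first claim. For the second, take $w=\zeta$ and compare the first order terms with those of (5) as $z\to\zeta$.

(b) Let $n$ be finite. Multiplication by $z$ is a contraction for $\|\cdot\|_{(n)}$, because $V(zf)=TVf$. Its adjoint multiplies the reproducing kernel at $w$ by $\bar w$. Applying this adjoint to finite combinations of kernels shows that $s$ is positive semi-definite on the open disc. The closed disc and the case $n=\infty$ follow by continuity.

For $w=z$ we have $B_2=B_1^*$, so (7) gives $0\le(1-|z|^2)F_z^*F_z\le A\le I$. The bound now follows from (a) and the inequality $1-x\le e^{-x}$.

(c) By (5), $Vs(\cdot,\zeta)=(I-\bar\zeta T)(I-A)R_\zeta v$. It remains to use (4) and $(I-A)^2\le I-A=n^{-1}(W+1/n)^{-1}$. ∎

Assumption **A1** enters through the next lemma. Set $p=2$ if $P$ is reversible and $p=1$ otherwise, and let $d(z)=|1-z^p|$.

**Lemma 7.2.** *(a) Let $|z|\le1$ and $d=d(z)>0$. Then $\|R_z\|\le16d^{-2}$, and whenever $R_w$ exists,*
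$$\|F_z-F_w\|_{HS}\le88\,d^{-3}|z-w|\,\|F_w\|_{HS}.$$
*If $w\in\mathbb C$ and $|w-z|\le d^3/176$, then $R_w$ exists, $\|R_w\|\le32d^{-2}$ and $\|F_w\|_{HS}\le2\|F_z\|_{HS}$.*

*(b) Let $0<\delta\le1/2$ and $1-\delta^4\le|w|\le1$. There exists $\zeta\in\mathbb T$ with $d(\zeta)\ge\delta$ and $\|F_\zeta\|_{HS}\le(1+88\delta)\|F_w\|_{HS}$.*

*Proof.* In the lazy case, the inequality $\|(2T-I)u\|\le\|u\|$ can be rewritten as
$$\|(I-T)u\|\le\|Du\|.\tag{8}$$
From (8) if $p=1$, and by diagonalizing $T$ if $p=2$, we obtain
$$\|(I-T^p)u\|\le2\|Du\|,\qquad\|DTu\|\le2\|Du\|.\tag{9}$$

(a) We use the identity
$$(1-\bar z^p)R_z=\sum_{j=0}^{p-1}\bar z^jT^j-\bar z^pR_z(I-T^p).\tag{10}$$
Let $u=R_zy$. Then $\|u\|-\|Tu\|\le\|y\|$, hence $\|Du\|^2\le2\|u\|\|y\|$. By (9) and (10),
$$d\|u\|\le2\|y\|+2\|Du\|\le2\|y\|+\tfrac d2\|u\|+\tfrac4d\|y\|.$$
Since $d\le2$, this gives $\|R_z\|\le16d^{-2}$.

Applying $D$ to (10) now yields $d\|DR_zy\|\le(3+32d^{-2})\|Dy\|$. Therefore
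$$\|DTR_zy\|\le88d^{-3}\|Dy\|.\tag{11}$$
The bound on $F_z-F_w$ follows from $R_z-R_w=(\bar z-\bar w)TR_zR_w$. The remaining assertions follow from this bound and a Neumann series.

(b) Suppose first that $P$ is reversible. In an orthonormal eigenbasis of $T$,
$$\|F_w\|_{HS}^2=\sum_iA_{ii}\frac{1-\lambda_i^2}{|1-\bar w\lambda_i|^2}.\tag{12}$$
Choose $\zeta\in\mathbb T$ with $\operatorname{Re}\zeta=(1-\delta)\operatorname{Re}w$. Then $d(\zeta)=2|\operatorname{Im}\zeta|\ge\delta$, and $|1-\bar\zeta\lambda|^2\ge(1-\delta)|1-\bar w\lambda|^2$ for real $\lambda$. This proves the claim.

Now let $p=1$. If $d(w/|w|)\ge\delta$, take $\zeta=w/|w|$ and apply (a). Otherwise $|1-w|\le2\delta$, and we take $\zeta=-1$. We have
$$R_{-1}=\big[R_{-1}(I-T)+(1-\bar w)TR_{-1}\big]R_w.$$
Also $\|R_{-1}\|\le1$, because $I+T=\frac32I+\frac12(2T-I)$. Hence (8) and (11) give $\|F_{-1}\|_{HS}\le(1+22\delta)\|F_w\|_{HS}$. ∎

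Combining (6), Lemma 7.1 and Lemma 7.2(b), we obtain, for finite $n$ and all $f\in\ell^2$,
$$|f(z)|^2\le\frac{\|f\|_{(n)}^2}{1-r^2}\exp\Big(-\frac{(1-r^2)h}{(1+88\delta)^2}\Big)\qquad\text{when }|z|=r=1-\delta^4.\tag{13}$$

### Proof of Proposition 2.1

By (4), $H_n$ increases with $n$ and converges uniformly to $H_\infty$. Let $B$ be the Blaschke product whose zeros are the numbers $\lambda$ in (1). The kernel of $V$ consists of the multiples of $B$, and $I-V^*W^{-1}V$ is the orthogonal projector onto it. Thus $s(z,w)=B(z)\overline{B(w)}$ for $n=\infty$. Differentiating (5) gives $H(\zeta)=\zeta B'(\zeta)/B(\zeta)$, which is the sum in (1).

If $P$ is reversible, its normalized spectral projectors for the eigenvalues $\lambda_i$ form an orthonormal basis of $\mathcal A$. In this basis $T=\operatorname{diag}(\lambda_i)$ and $v=(\sqrt{N_i})_i$. So $W$ is the stated matrix, and (2) is a case of (12). ∎

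### Proof of Theorem 3.1

By Cauchy's inequalities,
$$\sum_{k\le K}|f_k|\le\frac{r^{-K}}{1-r}\max_{|z|=r}|f(z)|.$$
With $r=1-\delta^4$, choose $\delta$, depending on $\varepsilon$ only, so small that
$$(1-\varepsilon)\log\frac1r<\frac{1-r^2}{2(1+88\delta)^2}.$$
Then (13) yields
$$\sum_{k\le(1-\varepsilon)h}|f_k|\le Ce^{-ch}\|f\|_{(n)}.\tag{14}$$
For $f=G_\mu-G_\nu$ we have $\|f\|_2\le2$ and $\|Vf\|\le\|f(P)\|_\rho$, which proves the theorem. ∎

### Proof of Corollary 3.2

Set
$$\xi=\sqrt n\,\|\operatorname{diag}(\hat\rho)(\hat Q-Q)\|_E+\sqrt n\,\sup_k\|\hat P^k-P^k\|_E.$$
The $(x,y)$ entry of $n\operatorname{diag}(\hat\rho)(\hat Q-Q)$ is the martingale $\sum_{k<n}\mathbf 1\{Y_k=x\}(\mathbf 1\{Y_{k+1}=y\}-Q_{xy})$. The second moments of these entries add up to at most $n$. Hence $\mathbb E\xi\le2\kappa$, and $\xi\le2\kappa/\alpha$ with probability at least $1-\alpha$. Simultaneously for all $\mu_0$,
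$$\Big|\sqrt{S(\mu_0)}-\sqrt n\,\big\|\operatorname{diag}(\hat\rho)(Q-G_{\mu_0}(P))\big\|_E\Big|\le\xi.\tag{15}$$
Taking $\mu_0=\mu$ proves the first assertion.

On centered functions, every sum $\sum_{j<m}Q^j=(I-Q^m)(I-Q)^{-1}$ has norm at most $2t_{\rm rel}(\mu)$. Summing covariances gives
$$\operatorname{Var}(\hat\rho_x)\le4\,t_{\rm rel}(\mu)\rho_x/n.\tag{16}$$
Since $N\le\kappa$, Chebyshev's inequality shows that $\hat\rho_x\ge\rho_x/2$ for all $x$, except with probability at most $16\kappa^3/n$.

Suppose that both events hold. We have $\|\operatorname{diag}(\rho)M\|_E\ge\rho_*\|M\|_\rho$ for every matrix $M$. So by (15), every $\mu_0$ that is not rejected satisfies $\sqrt n\,\|Q-G_{\mu_0}(P)\|_\rho\le8\kappa^2/\alpha$. Theorem 3.1 then gives the announced bound.

Finally, (14) with $f=1$ gives $1/n\le C\kappa e^{-2ch}$, so that $16\kappa^3/n\le C(\kappa^2e^{-ch})^2$. Take the constant of the statement large enough. Then either this probability is at most $\alpha$, or the announced bound exceeds $2$ and is trivial. ∎

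### Proof of Theorem 4.1

Throughout this proof, $h$ is large in terms of $\varepsilon$. For a function $f$ on $\mathbb T$ with Fourier coefficients $f_k$, let $\|f\|_1=\sum_{k\in\mathbb Z}|f_k|$. This norm is submultiplicative. For power series $f,g$ with summable coefficients, we also have $\|(fg)(P)\|_\rho\le\|f\|_1\|g(P)\|_\rho$.

Apply Lemma 7.2(b), with $\delta$ small, to a minimizer of $H$, and then apply Lemma 7.2(a). We obtain an arc $\mathcal I=\{\zeta_0e^{it}:|t|\le2b\}$, with $b\in(0,1)$ depending on $\varepsilon$ only, on which
$$d(\zeta)\ge c,\qquad H(\zeta)\le(1+\varepsilon/4)h.$$

*Step 1: an invisible function at each frequency.* Let $L=\lceil\varepsilon h/4\rceil$. For $\zeta\in\mathcal I$, define
$$\phi_\zeta(z)=(1-z^p)^6\Big(\frac{1+\bar\zeta z}{2}\Big)^Ls(z,\zeta),\qquad m_\zeta=\lfloor H(\zeta)+L/2\rfloor\le(1+\varepsilon/2)h.$$
We claim that:

1. $\|\phi_\zeta(P)\|_\rho\le Cn^{-1/2}e^{-ch}$;
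2. $\|\phi_\zeta\|_1\le Ch$;
3. on the complex disc $|t|\le2h^{-1/2}$, the function $\psi_\zeta(t)=e^{-im_\zeta t}\phi_\zeta(\zeta e^{it})$ is holomorphic and $|\psi_\zeta|\ge c$.

For claim 1, the factor $1-z^p$ ensures that $\phi_\zeta(P)=V\phi_\zeta$. The parallelogram identity and Lemma 7.2(a) give
$$\|(I+\bar\zeta T)/2\|^2\le1-\tfrac14\|R_\zeta\|^{-2}\le1-c.$$
The claim then follows from Lemma 7.1(c).

For claim 2, let $z\in\mathbb T$ with $d=d(z)>0$. By Lemma 7.2(a), $\|F_z\|_{HS}^2\le Cd^{-6}h$. Put $\varrho=d^6/(1408h)$, which is at most $d^3/176$. For $z',w'$ within $\varrho$ of $z$, Lemmas 7.1(a) and 7.2(a) give
$$|s(z',w')|\le\exp\big(3\varrho\,\|F_{z'}\|_{HS}\|F_{w'}\|_{HS}\big)\le C.$$
By Cauchy's inequalities, $\partial_z\partial_{\bar w}s(z,z)\le C\varrho^{-2}$. The Cauchy–Schwarz inequality for the positive kernel $s$, extended to the boundary by continuity, yields
$$|\partial_zs(z,\zeta)|^2\le\partial_z\partial_{\bar w}s(z,z)\,s(\zeta,\zeta)\le Ch^2d^{-12}.$$
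Since $|s|\le1$, we get $|\phi_\zeta|\le C$ and $|\phi_\zeta'|\le Ch$ on $\mathbb T$. Parseval's identity and the Cauchy–Schwarz inequality give claim 2.

For claim 3, let $z=\zeta e^{it}$ and $M=(1-e^{it})F_z^*F_\zeta$. By Lemma 7.2(a), $R_z$ exists, $\|F_z\|$ and $\|F_\zeta\|$ are at most $C$, and $\|F_z-F_\zeta\|_{HS}\le C|t|\sqrt h$. Therefore
$$\|M\|\le\tfrac12,\qquad\|M\|_{HS}\le C,\qquad\operatorname{tr}M=-itH(\zeta)+O(1).$$
The series of the logarithm gives $|\log\det(I-M)+\operatorname{tr}M|\le\|M\|_{HS}^2$. Hence $s(z,\zeta)=e^{itH(\zeta)+O(1)}$. Moreover $((1+e^{it})/2)^L=e^{itL/2+O(1)}$ and $|1-z^p|\ge c$. This proves claim 3.

*Step 2: an invisible band-pass filter.* We use local division, as in Wiener's proof of his Tauberian theorem. Fix a smooth function $\chi$ on $\mathbb T$, supported on $\{\zeta_0e^{it}:|t|\le b\}$, with $\chi(\zeta_0)=1$ and with a shape depending on $b$ only. Fix also a smooth function $\beta$, supported on $[-1,1]$, with $\sum_{j\in\mathbb Z}\beta(x-j)=1$. For $|j|\le2b\sqrt h$ and $|t|\le\pi$, set
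$$\zeta_j=\zeta_0e^{ij/\sqrt h},\qquad\chi_j(\zeta_0e^{it})=\chi(\zeta_0e^{it})\,\beta(\sqrt h\,t-j),\qquad q_j=z^{m_{\zeta_j}}\chi_j/\phi_{\zeta_j},$$
with $q_j=0$ outside the support of $\chi_j$. Then $\sum_j\chi_j=\chi$.

By claim 3 and Cauchy's inequalities for $1/\psi_{\zeta_j}$, the derivative of order $l\le5$ of $q_j$ is bounded by $Ch^{l/2}$. The support of $q_j$ has length at most $2h^{-1/2}$. Integrating by parts, we get
$$|(q_j)_k|\le Ch^{-1/2}\min\big(1,(\sqrt h/|k|)^5\big).$$
Let $\tilde q_j$ be the truncation of $q_j$ to the indices $|k|\le\varepsilon h/2$. Then $\|\tilde q_j\|_1\le C$ and $\|q_j-\tilde q_j\|_1\le Ch^{-2}$.

Let $m=\lceil(1+\varepsilon)h\rceil$. Each $z^{m-m_{\zeta_j}}\tilde q_j$ is a polynomial, so
$$\Psi=\sum_jz^{m-m_{\zeta_j}}\tilde q_j\,\phi_{\zeta_j}$$
is a power series. The sum has $O(\sqrt h)$ terms. Claims 1 and 2 therefore give
$$\Psi(1)=0,\qquad\|\Psi(P)\|_\rho\le Cn^{-1/2}e^{-ch},\qquad\|\Psi-z^m\chi\|_1\le Ch^{-1/2}.\tag{17}$$

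*Step 3: the two laws.* Set $a(z)=\sum_{k\ge m}\mu_0(k)(\bar\zeta_0z)^k$ and $f=z^{-m}a\Psi$. Write $\chi=\sum_l\gamma_l(\bar\zeta_0z)^l$, where $\sum_l\gamma_l=1$ and $\sum_l|l\gamma_l|\le C$. Since $\|(\bar\zeta_0z-1)a\|_1\le2\eta$, we have $\|(\chi-1)a\|_1\le C\eta$. With (17), this gives $\|f-a\|_1\le C\eta$.

The mean of $|\cos|$ is $2/\pi$. Hence some phase $\varphi$ satisfies
$$\sum_k|\operatorname{Re}(e^{i\varphi}a_k)|\ge\frac2\pi\,\mu_0\{k\ge m\}.$$
Put $g_k=\operatorname{Re}(e^{i\varphi}f_k)$. Since $P$ is real, we obtain
$$\sum_kg_k=0,\qquad\|g\|_1\ge\frac2\pi\,\mu_0\{k\ge m\}-C\eta,\qquad\|g(P)\|_\rho\le Cn^{-1/2}e^{-ch}.$$
As $|a_k|\le\mu_0(k)$, the negative part $u=(\mu_0+g)_-$ has mass at most $C\eta$.

Let $\sigma$ be uniform on two consecutive integers, so large that $G_\sigma(P)_{xy}\ge\rho_y/2$ for all $x,y$. This is possible because $P$ has period at most two. Define
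$$Z=1+\|u\|_1+h^{-1/2},\qquad\mu=\frac{\mu_0+u+h^{-1/2}\sigma}{Z},\qquad\nu=\mu+\frac gZ.$$
These are probability laws, and $Z\le1+C\eta\le C$. The two bounds on their distances follow.

Both laws dominate $h^{-1/2}\sigma/Z$, so both transition matrices have entries at least $ch^{-1/2}\rho_y$. Their norms on centered functions are thus at most $1-ch^{-1/2}$, which bounds the relaxation times.

If $n=\infty$, then $g(P)=0$. If $n$ is finite, we use stationarity and bound the Kullback–Leibler divergence of each row by its $\chi^2$ divergence:
$$\mathrm{KL}(\mathbb P^n_\nu\,\|\,\mathbb P^n_\mu)\le n\sum_{x,y}\rho_x\frac{g(P)_{xy}^2}{G_\mu(P)_{xy}}\le Cn\sqrt h\,\|g(P)\|_\rho^2\le Ce^{-ch}.$$
Pinsker's inequality completes the proof. ∎

### Proof of Corollary 4.2

Suppose that $\limsup\lambda/h<1$, and choose $\varepsilon$ such that $\mathcal P(\lambda)\{k>(1-\varepsilon)h\}\to0$. Apply Corollary 3.2 with $\alpha=1/\kappa$. Accept the null hypothesis if some law $\mu_0$ within distance $a$ of $\mathcal P(\lambda)$ is not rejected.

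Under the null hypothesis, this happens with probability at least $1-\alpha$. For any true law $\mu$, outside an event of probability $2\alpha$, acceptance implies
$$d_{TV}(\mu,\mathcal P(\lambda))\le\mathcal P(\lambda)\{k>(1-\varepsilon)h\}+a+C\kappa^3e^{-ch}=a+o(1).$$
This eventually excludes the alternative.

If $\liminf\lambda/h>1$, apply Theorem 4.1 with $\mu_0=\mathcal P(\lambda)$ and $\varepsilon$ small. Eventually $\mu$ belongs to the null hypothesis and $\nu$ to the alternative, while $d_{TV}(\mathbb P^n_\mu,\mathbb P^n_\nu)\to0$. ∎

### Proof of Proposition 4.3

In the reversible case, take
$$f(z)=\frac{\cos(a\operatorname{artanh}z)}{\cosh(\pi a/4)},\qquad a=\frac2\pi\log(4nN).$$
Since $|\operatorname{Im}\operatorname{artanh}z|<\pi/4$ on the disc, $|f|\le1$ there. On $(-1,1)$ we have $|f|\le(nN)^{-1/2}$. Hence $\|f\|_{(n)}^2\le2$. Moreover
$$|f(ir)|\ge e^{-a(\pi/4-\arctan r)}\ge e^{-a(1-r)/(1+r)}.$$

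In the lazy case we use an exponential adapted to horodiscs, in the manner of [11]:
$$f(z)=\exp\Big(-a\,\frac{1+z}{1-z}\Big),\qquad a=\frac12\log(nN).$$
By (8), the real part of $(I+T)(I-T)^{-1}$ is at least $I$, so $\|f(T)\|\le e^{-a}$. Again $\|f\|_{(n)}^2\le2$, and $f(-r)=e^{-a(1-r)/(1+r)}$.

In both cases (13) gives
$$h\le(1+88\delta)^2\Big(\frac{2a}{(1+r)^2}+\frac1{1-r^2}\log\frac2{1-r^2}\Big).$$
For $\delta$ small, this is at most $(1+\varepsilon)a/2+C$. ∎

### Proof of Proposition 5.1

Let $M=N-1$. The eigenvalues of $P_0$ in $(-1,1)$ are $\lambda_j=\cos(\pi j/M)$ for $0<j<M$. They are simple and symmetric about zero. Thus (2) is an even convex function of $\cos\theta$, and
$$h_n=\sum_j\omega_j\frac{1-\lambda_j^2}{1+\lambda_j^2}\le N.$$

*Large samples.* For $n=\infty$ all the weights equal one, and a Riemann sum gives
$$\frac{h_\infty}{N}\longrightarrow\frac1\pi\int_0^\pi\frac{\sin^2x}{1+\cos^2x}\,dx=\sqrt2-1.$$
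For finite $n$ we have $1-\omega_j\le(W^{-1})_{jj}/n$. Here $(W^{-1})_{jj}$ is the minimum of $\|f\|_2^2$ under the constraints $f(\lambda_i)=\mathbf 1\{i=j\}$. It is therefore at most $|B_j(\lambda_j)|^{-2}$, where $B_j$ is the Blaschke product with zeros $\lambda_i$, $i\ne j$.

The $\lambda_i$ are the zeros of the Chebyshev polynomial of the second kind of degree $M-1$. Using this for the first product below, and pairing $\lambda_i$ with $-\lambda_i$ for the second, we get
$$\prod_{i\ne j}|\lambda_j-\lambda_i|=\frac{M2^{1-M}}{1-\lambda_j^2},\qquad\prod_{i\ne j}(1-\lambda_i\lambda_j)\le\frac1{1-\lambda_j^2}.$$
So $|B_j(\lambda_j)|\ge M2^{1-M}$. It follows that $h_\infty-h_n\le4^{M-1}/(Mn)$, which tends to zero when $n\ge4^N$.

*Intermediate samples.* The upper bound is Proposition 4.3. For the lower bound, let $f=s(\cdot,i)$. By (5) and Lemma 7.1, $|f|\le1$ on the disc, and
$$f(ir)=1-(1-r)h+o(1-r)\ \text{ as }r\to1,\qquad|f(\lambda_j)|\le2\sqrt{N/n}=:e^{-\Lambda}.$$
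In this regime $\Lambda\sim\frac12\log n$ and $\Lambda=o(N)$.

Fix $b\in(0,1)$ and a small $\beta>0$. Below, $C_b$ denotes constants depending on $b$ only. For $x\in[-b,b]$, interpolate $f$ at the $m=\lceil\beta\Lambda\rceil$ eigenvalues nearest to $x$. For large $N$, these are consecutive, stay away from $\pm1$, and have spacings between $1/(C_bN)$ and $C_b/N$. The absolute values at $x$ of the Lagrange polynomials add up to at most
$$\sum_{l=1}^m\frac{(C_bm)^{m-1}}{(l-1)!\,(m-l)!}\le(2eC_b)^m.$$
By Cauchy's inequalities for $f^{(m)}$, the interpolation error is at most $(C_bm/N)^m$. Since $m/N\to0$, this is eventually less than $e^{-\Lambda}$. Hence, for large $N$, we have $\log|f|\le-(1-C_b\beta)\Lambda$ on $[-b,b]$.

Let $\Theta(z)$ be the angle under which $[-b,b]$ is seen from $z$. The harmonic measure of this segment in the upper half-disc is $(\Theta(z)-\Theta(1/\bar z))/\pi$. The maximum principle for $\log|f|$ gives
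$$\log|f(ir)|\le-(1-C_b\beta)\Lambda\cdot\frac2\pi\big(\arctan(b/r)-\arctan(br)\big).$$
Dividing by $1-r$ and letting $r\to1$, we obtain
$$h\ge(1-C_b\beta)\,\Lambda\,\frac{4b}{\pi(1+b^2)}.$$
Let $N\to\infty$, then $\beta\to0$, then $b\to1$. This gives $\liminf h/\log n\ge1/\pi$. ∎

### Proof of Proposition 5.2

The chain is reversible and has no loops. Hence $\rho_x=\rho_{x-1}P_{x-1,x}+\rho_xP_{x,x+1}$ for $1<x<N$, and so
$$P_{x,x+1}=\frac1{\rho_x}\sum_{y\le x}(-1)^{x-y}\rho_y.$$
For $1<x<N$, define $\hat P_{x,x+1}$ by substituting $\hat\rho$ for $\rho$ and projecting onto $[0,1]$, with an arbitrary value in $[0,1]$ if $\hat\rho_x=0$. Set $\hat P_{x,x-1}=1-\hat P_{x,x+1}$, and keep the two known extreme rows.

Let $\Delta=\sum_x|\hat\rho_x-\rho_x|$, and let $\|\cdot\|_\infty$ be the maximal absolute row sum. Treating the cases $\Delta\le\rho_*/2$ and $\Delta>\rho_*/2$ separately, we get $\|\hat P-P\|_\infty\le8\Delta/\rho_*$.

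The matrix $\hat P-P$ annihilates the constant vector and the vector $((-1)^x)_x$, so it equals $(\hat P-P)J$. Therefore
$$\hat P^k-P^k=\sum_{j<k}\hat P^{k-1-j}(\hat P-P)JP^j.$$
Since $\|JP^j\|_\infty\le\rho_*^{-1/2}(1-\gamma)^j$, we obtain
$$\sup_k\|\hat P^k-P^k\|_E\le8\sqrt N\,\Delta\,\rho_*^{-3/2}\gamma^{-1}.$$
Finally, (16) gives $\mathbb E\Delta\le2\sqrt{Nt_{\rm rel}(\mu)/n}$. ∎
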